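\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\hMI}{\widehat{\mathrm{MI}}}
\newcommand{\hVI}{\widehat{\mathrm{VI}}}
\newcommand{\MSPE}{\mathrm{MSPE}}
\newcommand{\VMRIC}{\mathrm{VMRIC}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf The limits of the vectorial Misspecification-Resistant Information Criterion: weighted traces versus all other matrix summaries}
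\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vectorial Misspecification-Resistant Information Criterion (VMRIC) of [G.~A. D\'iaz Rubio, S. Giannerini, G. Goracci: \emph{A multivariate extension of the Misspecification-Resistant Information Criterion}. arXiv:2202.09225 (2022)] ranks single-predictor forecasting models by the spectral norm of their error covariance matrices. Its asymptotic efficiency was proved assuming that the sample versions of these matrices converge at rate $n^{-1/2}$. We determine how far this assumption can be relaxed, allowing any selection rule and any continuous, monotone, homogeneous summary in place of the spectral norm. Over the stationary ergodic processes that satisfy the conditions of the underlying prediction error expansion, an efficient rule exists if and only if the summary is a weighted trace. Thus one exists for a scalar response, but for two or more responses none exists for the spectral norm, the Frobenius norm or the determinant. For convex or continuously differentiable summaries we also give a sharp quantitative version. Suppose that suitable moments are uniformly bounded and the sample covariance of the response converges in mean at rate $n^{-\rho}$, $0<\rho\le1/2$. Then an efficient rule with worst-case regret $O(s_n)$ exists if and only if $n^{1/2}s_n\to\infty$ for weighted traces, and $n^{\rho}s_n\to\infty$ for the other summaries. A suitably penalized VMRIC attains every feasible rate.
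\end{abstract}

\section{Introduction}\label{sec:intro}

When all the candidate models for a time series are misspecified, two of them may fit equally well and still forecast differently, because estimating their parameters has different costs. The Misspecification-Resistant Information Criterion (MRIC) of \citet{HIT} was designed for this situation. It is asymptotically efficient: with probability tending to one it selects a model of best fit and, among these, one of least sampling variability. \citet{HIY} established this property for subset autoregressions with conditionally heteroscedastic errors. \citet{DGG} extended the criterion to a vector response and a scalar predictor; see also the thesis of \citet{DR}. There, fit and variability are matrices, and the resulting VMRIC compares them through the spectral norm.

The three articles give sufficient conditions for efficiency, and each relies on a root-$n$ consistent estimator of the fit. In \citet{DGG} this is Assumption (A1). It belongs to a list which the authors regard as weaker than the conditions (C1)--(C6) behind their expansion of the mean squared prediction error (MSPE) matrix. One would therefore hope that the best model can be found for all ergodic data satisfying (C1)--(C6), if not by the VMRIC then by a better criterion.

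We show that this depends on how the error matrix is turned into a number. Among continuous, monotone, homogeneous summaries, the weighted traces $M\mapsto\tr(WM)$ are the only ones that admit an efficient criterion on this class (Theorem~\ref{thm:dich}). For a scalar response every summary is a weighted trace, so (A1) is not needed. For a bivariate response and the spectral norm, every criterion fails on some $\beta$-mixing process with finite moments of all orders. This holds whatever the estimators and penalties, data-driven ones included. The same is true for the determinant, which underlies the multivariate AIC and BIC and was recommended for its invariance by \citet{CH}.

For convex or continuously differentiable summaries we then replace (A1) by a polynomial rate, under uniform moment bounds. We find exactly which penalties make the VMRIC efficient, and exactly which rates of worst-case regret are open to an efficient criterion of any kind (Theorem~\ref{thm:rate}). The answer takes one form for weighted traces and one other form for all the remaining summaries. To our knowledge, no such converse results were available for the MRIC or the VMRIC.

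Several ingredients have precedents. The positive results use the cancellation of a common term in differences of quadratic losses, which is familiar in forecast comparison \citep[see, e.g.,][]{PAT}. Defeating a given procedure at a sparse sequence of sample sizes is a standard method for ergodic processes \citep{OW,RYA}; for the general problem of discerning two hypotheses see \citet{DP} and \citet{NOB}. These works do not impose (C1)--(C6), under which the regression coefficients remain estimable at rate $n^{-1/2}$. The conflict between consistent selection and minimax risk is known from \citet{YAN} and \citet{LP}, and the root-$n$ case of our lower bound is a contiguity argument of that kind. Our examples superpose volatility regimes on many time scales, as do the models of \citet{CF}. The main new points are the characterization of the summaries, which rests on Proposition~\ref{prop:geom}, and the sharp bound at rates slower than root-$n$.

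Section~\ref{sec:notation} fixes the notation and recalls the VMRIC. Section~\ref{sec:main} states the two theorems. Section~\ref{sec:example} presents the processes used in the lower bounds, with an explicit bivariate case. The proofs are in Section~\ref{sec:proofs}, and Appendix~\ref{app} contains a technical lemma.

\section{Notation and preliminaries}\label{sec:notation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\preceq$ for the Loewner order, and $\cS$ for the cone of positive definite $w\times w$ matrices. Positive constants $c$ and $C$ may change from line to line.

Fix a dimension $w\ge1$, a horizon $h\ge1$ and a number of candidates $K\ge2$. Let $\{(x_t,y_t)\}_{t\in\mathbb Z}$ be a centred, strictly stationary process with finite variances, where $x_t=(x_{t,1},\dots,x_{t,K})^\top$ and $y_t\in\mathbb R^w$. It is observed for $1\le t\le n$, where $n\ge 2h$, and we put $N=n-h$. Model $\ell$ is
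\begin{equation}\label{eq:model}
y_{t+h}=\beta_\ell x_{t,\ell}+\eps_{t,\ell},\qquad
\beta_\ell=R_\ell^{-1}\E[x_{t,\ell}y_{t+h}],\qquad R_\ell=\E[x_{t,\ell}^2]>0.
\end{equation}
Let $\xi_{t,\ell}=x_{t,\ell}\eps_{t,\ell}$, $\Gamma_s(\ell)=\E[\xi_{t,\ell}\xi_{t+s,\ell}^\top]$, $\Sigma=\E[y_ty_t^\top]$, and
\[
\hat R_\ell=\frac1N\sum_{t=1}^Nx_{t,\ell}^2,\qquad
\bar\xi_\ell=\frac1N\sum_{t=1}^N\xi_{t,\ell},\qquad
\hat\Sigma=\frac1N\sum_{t=1}^Ny_{t+h}y_{t+h}^\top .
\]
The least squares estimator is $\hat\beta_\ell=\beta_\ell+\hat R_\ell^{-1}\bar\xi_\ell$, with residuals $\hat\eps_{t,\ell}=y_{t+h}-\hat\beta_\ell x_{t,\ell}$. We denote by $\MSPE(\ell)$ the second moment matrix of $y_{n+h}-\hat\beta_\ell x_{n,\ell}$.

\subsection{The VMRIC}

For strictly stationary processes, the conditions of \citet{DGG} take the following form.

\begin{assumptions}
For each $\ell$:
\begin{itemize}
\item[(C1)] $\sup_N\E|N^{1/2}(\hat R_\ell-R_\ell)|^{q}<\infty$ for some $q>5$;
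\item[(C2)] $\Gamma_s(\ell)=o(s^{-1})$ as $s\to\infty$;
\item[(C3)] $\E|x_{t,\ell}|^{10}+\E\norm{\eps_{t,\ell}}^6<\infty$;
\item[(C4)] $\sup_N\E\lVert N^{1/2}\bar\xi_\ell\rVert^5<\infty$;
\item[(C5)] $\E[\hat R_\ell^{-q}]=O(1)$ as $n\to\infty$, for every $q>0$;
\item[(C6)] for some filtration $\{\mathcal F_t\}$ to which $\{x_{t,\ell}\}$ is adapted, $\E[x_{t,\ell}^2\mid\mathcal F_{t-k}]-R_\ell$ and $\E[\xi_{t,\ell}\mid\mathcal F_{t-k}]$ tend to zero in $L^3$ as $k\to\infty$, uniformly in $t$.
\end{itemize}
\end{assumptions}

Their Theorem~1 states that, under (C1)--(C6),
\begin{equation}\label{eq:mspe}
\MSPE(\ell)=\MI(\ell)+N^{-1}\{\VI(\ell)+o(1)\},
\end{equation}
where the misspecification and variability indices are
\[
\MI(\ell)=\E[\eps_{t,\ell}\eps_{t,\ell}^\top],\qquad
\VI(\ell)=R_\ell^{-1}\Big[\Gamma_0(\ell)+\sum_{s=1}^{h-1}\{\Gamma_s(\ell)+\Gamma_s(\ell)^\top\}\Big].
\]
The first is estimated by $\hMI(\ell)=N^{-1}\sum_{t=1}^N\hat\eps_{t,\ell}\hat\eps_{t,\ell}^\top$. The estimator $\hVI(\ell)$ of the second replaces $R_\ell$ by $\hat R_\ell$ and $\Gamma_s(\ell)$ by $(N-s)^{-1}\sum_{t=1}^{N-s}x_{t,\ell}x_{t+s,\ell}\hat\eps_{t,\ell}\hat\eps_{t+s,\ell}^\top$. The VMRIC of Model $\ell$ is $\lVert\hMI(\ell)\rVert+(\alpha_n/n)\lVert\hVI(\ell)\rVert$, where
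\begin{equation}\label{eq:pen}
\alpha_n/\sqrt n\to\infty,\qquad \alpha_n/n\to0.
\end{equation}
Its efficiency \citep[Theorem~3]{DGG} is obtained under five assumptions, of which the first is
\begin{equation}\tag{A1}
n^{-1}\sum_{t=1}^n\eps_{t,\ell}\eps_{t,\ell}^\top=\MI(\ell)+O_p(n^{-1/2}).
\end{equation}
The other four require finite fourth moments, $\bar\xi_\ell=O_p(n^{-1/2})$, and laws of large numbers for $x_{t,\ell}^2$ and $\xi_{t,\ell}\xi_{t+s,\ell}^\top$. These four hold throughout the following class.

\begin{definition}
$\cP$ is the class of centred, strictly stationary, ergodic processes that satisfy (C1)--(C6) and have $\MI(\ell)\in\cS$ for all $\ell$.
\end{definition}

\section{The limits of the VMRIC framework}\label{sec:main}

We allow any natural measure of the size of a covariance matrix.

\begin{definition}
A \emph{summary} is a continuous function $\Phi$ on the positive semidefinite $w\times w$ matrices such that $\Phi(I)>0$, $\Phi(cM)=c\,\Phi(M)$ for $c\ge0$, and $\Phi(M)\le\Phi(M')$ whenever $M\preceq M'$. It is a \emph{weighted trace} if $\Phi(M)=\tr(WM)$ for some $W\succeq0$. It is \emph{regular} if it is convex, or if it is continuously differentiable on $\cS$.
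\end{definition}

Unitarily invariant norms, the largest diagonal entry and $\det^{1/w}$ are regular summaries. The only orthogonally invariant weighted traces are the multiples of the trace. Given $\Phi$, define
\[
M_1=\argmin_{1\le\ell\le K}\Phi(\MI(\ell)),\qquad M_2=\argmin_{\ell\in M_1}\norm{\VI(\ell)},
\]
and let $\VMRIC_\Phi$ be the rule that selects a minimizer of
\begin{equation}\label{eq:crit}
\Phi(\hMI(\ell))+\frac{\alpha_n}{n}\lVert\hVI(\ell)\rVert .
\end{equation}
The choice $\Phi=\norm{\cdot}$ gives the target sets and the criterion of \citet{DGG}.

\begin{definition}
A \emph{criterion} is any sequence of measurable, possibly randomized, functions $\hat\ell_n$ of the sample with values in $\{1,\dots,K\}$. It is \emph{efficient} on a class of processes if $\Pr(\hat\ell_n\in M_2)\to1$ for each process in the class.
\end{definition}

This is the pointwise notion of \citet{HIT} and \citet{DGG}. No uniformity over the class is required.

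\subsection{Existence of an efficient criterion}

\begin{theorem}\label{thm:dich}
For any summary $\Phi$, the following are equivalent:
\begin{itemize}
\item[(a)] some criterion is efficient on $\cP$;
\item[(b)] $\VMRIC_\Phi$ is efficient on $\cP$ for every penalty satisfying \eqref{eq:pen};
\item[(c)] $\Phi$ is a weighted trace.
\end{itemize}
If $\Phi$ is not a weighted trace, then for every criterion there is a $\beta$-mixing process in $\cP$, with finite moments of all orders, for which
\begin{equation}\label{eq:fail}
\liminf_{n\to\infty}\Pr(\hat\ell_n\in M_2)\le 1/2.
\end{equation}
If in addition the criterion satisfies $\Pr(\hat\ell_n\in M_1)\to1$ throughout $\cP$, the process can be chosen so that this lower limit is zero.
\end{theorem}

For $K=2$ a fair coin shows that the constant $1/2$ cannot be lowered. The last assertion applies to $\VMRIC_\Phi$ whenever $\alpha_n=o(n)$; see Proposition~\ref{prop:upper}.

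\begin{remark}
Theorem~\ref{thm:dich} does not contradict the efficiency theorem of \citet{DGG}, which assumes (A1). It shows that (A1) does not follow from (C1)--(C6) and ergodicity. It also shows that, for $w\ge2$ and the spectral norm, no change of criterion allows (A1) simply to be deleted.
\end{remark}

\subsection{Sharp penalties and the cost of efficiency}

On $\cP$, Assumption (A1) is equivalent to $\hat\Sigma-\Sigma=O_p(n^{-1/2})$; this follows from \eqref{eq:identity} below. We now allow slower rates. For $0<\rho\le1/2$ and $B\ge1$, let $\cP(\rho,B)$ consist of the processes in $\cP$ such that, for all $\ell$ and $N$,
\begin{gather}
R_\ell\ge B^{-1},\qquad \MI(\ell)\succeq B^{-1}I,\qquad \E[x_{t,\ell}^4]+\E\norm{y_t}^4\le B,\label{eq:B1}\\
\E|\hat R_\ell-R_\ell|+\E\lVert\bar\xi_\ell\rVert\le BN^{-1/2},\label{eq:B2}\\
\E\lVert\hat\Sigma-\Sigma\rVert\le BN^{-\rho}.\label{eq:B3}
\end{gather}
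The worst-case regret of a criterion is the largest expected loss of fit that it causes:
\[
\Reg_n=\sup_{\cP(\rho,B)}\E\Big[\Phi(\MI(\hat\ell_n))-\min_\ell\Phi(\MI(\ell))\Big].
\]
Finally, put
\begin{equation}\label{eq:rn}
r_n=\begin{cases}n^{-1/2}&\text{if $\Phi$ is a weighted trace,}\\ n^{-\rho}&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:rate}
Let $\Phi$ be a regular summary and $0<\rho\le1/2$. There is $B_0=B_0(\Phi,\rho)$ such that the following hold for every $B\ge B_0$.
\begin{itemize}
\item[(i)] Every criterion that is efficient on $\cP(\rho,B)$ has $\Reg_n/r_n\to\infty$.
\item[(ii)] Let $0\le\alpha_n=o(n)$. Then $\VMRIC_\Phi$ has $\Reg_n=O(r_n+\alpha_n/n)$, and it is efficient on $\cP(\rho,B)$ if and only if $\alpha_n/(nr_n)\to\infty$.
\item[(iii)] Given a positive sequence $\{s_n\}$, there is a criterion that is efficient on $\cP(\rho,B)$ and has $\Reg_n=O(s_n)$ if and only if $s_n/r_n\to\infty$. In that case $\VMRIC_\Phi$, suitably penalized, is such a criterion.
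\end{itemize}
\end{theorem}

\begin{remark}
The processes in $\cP(1/2,B)$ satisfy all the assumptions of \citet{DGG}. Hence their requirement $\alpha_n/\sqrt n\to\infty$ is necessary in their own setting. For $\rho<1/2$ and $w\ge2$, the spectral norm needs $\alpha_n/n^{1-\rho}\to\infty$, whereas the requirement for the trace does not change. For instance, the penalty $\alpha_n=n^{0.85}$ of their simulations makes the VMRIC efficient on $\cP(\rho,B)$, $B\ge B_0$, exactly when $\rho>0.15$.
\end{remark}

\section{Example: omitted predictors and persistent volatility}\label{sec:example}

All the lower bounds use one family of data generating processes (DGPs). Take $b_1,b_2\in\mathbb R^w$ and symmetric matrices $A,H$ such that $A+\theta H\in\cS$ for $|\theta|\le1$. Let $x_{t,1}$, $x_{t,2}$ and the components of $z_t\in\mathbb R^w$, $t\in\mathbb Z$, be independent standard normal variables. Let $\{\theta_t\}$ be a stationary $\beta$-mixing process with values in $[-1,1]$ and mean $\mu$, independent of these variables. For an integer $\nu\ge1$, set
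\begin{equation}\label{eq:dgp}
\begin{gathered}
y_t=b_1x_{t-h,1}+b_2x_{t-h,2}+\sigma(x_{t-h,2})\,(A+\theta_tH)^{1/2}z_t,\\
\sigma^2(x)=\frac12\Big\{1+\frac{x^{2\nu}}{(2\nu-1)!!}\Big\}.
\end{gathered}
\end{equation}
If $K>2$, put $x_{t,\ell}=x_{t,2}$ for $\ell>2$. Each model omits one of the two predictors. Since $\E[\sigma^2(x_{t,2})]=1$ and $\E[x_{t,2}^2\sigma^2(x_{t,2})]=\nu+1$, and $\Gamma_s(\ell)=0$ for $s\ge1$, we have
\begin{equation}\label{eq:indices}
\begin{aligned}
\MI(1)&=A+\mu H+b_2b_2^\top,&\qquad \VI(1)&=\MI(1),\\
\MI(2)&=A+\mu H+b_1b_1^\top,& \VI(2)&=\MI(2)+\nu(A+\mu H).
\end{aligned}
\end{equation}
We always take $\nu$ so large that, at $\mu=0$,
\begin{equation}\label{eq:nu}
\norm{\VI(2)}>\norm{\VI(1)}\qquad\text{and}\qquad\VI(2)\succeq2\,\MI(2).
\end{equation}

For a concrete case, let $w=2$, $b_1=(1,0)^\top$, $b_2=(0,1)^\top$, $A=I$, $H=\diag(-1/2,1/2)$ and $\nu=2$. Then
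\[
\MI(1)=\diag(1-\mu/2,\;2+\mu/2),\qquad \MI(2)=\diag(2-\mu/2,\;1+\mu/2).
\]
Both traces equal $3$ for every $\mu$, while $\norm{\MI(1)}-\norm{\MI(2)}=\mu$. Under the spectral norm, Model~2 is the right choice when $\mu>0$. Model~1 is the right choice when $\mu=0$, because then $\VI(1)=\diag(1,2)$ and $\VI(2)=\diag(4,3)$. An efficient criterion must therefore decide whether the long-run mean of the volatility process is exactly zero. Conditions (C1)--(C6) place no limit on the persistence of that process, since it enters $\xi_{t,\ell}$ multiplied by independent centred noise.

\begin{remark}
The lower bounds do not depend on the convention of breaking ties by $\norm{\VI}$. Suppose that $\mu=0$ and $\Phi(\MI(1))=\Phi(\MI(2))$. By \eqref{eq:mspe}, \eqref{eq:indices} and \eqref{eq:nu}, for all large $n$,
\[
\MSPE(1)\preceq\Big(1+\frac{5}{4N}\Big)\MI(1),\qquad \MSPE(2)\succeq\Big(1+\frac{7}{4N}\Big)\MI(2),
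\]
so $\Phi(\MSPE(1))<\Phi(\MSPE(2))$. Thus, for each process used in the proofs, $M_2$ is eventually the set of minimizers of $\Phi(\MSPE(\ell))$.
\end{remark}

\section{Proofs}\label{sec:proofs}

Throughout, $\lambda_n=\alpha_n/n$. If $M\succeq aI$ with $a>0$, and $M'$ is symmetric with $d=\norm{M'-M}\le a$, then $(1-d/a)M\preceq M'\preceq(1+d/a)M$. Therefore
\begin{equation}\label{eq:lip}
|\Phi(M')-\Phi(M)|\le a^{-1}\Phi(M)\norm{M'-M},
\end{equation}
and every summary is locally Lipschitz on $\cS$.

\subsection{Proof of Theorem~\ref{thm:dich}}

We need three propositions. The first gives the positive results. The second shows that every nonlinear summary has a tie like the one in Section~\ref{sec:example}. The third checks the assumptions for DGP \eqref{eq:dgp}.

Define
\[
\Delta_n=\max_{\ell,\kappa}\big|\{\Phi(\hMI(\ell))-\Phi(\hMI(\kappa))\}-\{\Phi(\MI(\ell))-\Phi(\MI(\kappa))\}\big|
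\]
and $e_n=\sum_\ell(|\hat R_\ell-R_\ell|+\lVert\bar\xi_\ell\rVert)$. Let $\zeta_n=e_n$ if $\Phi$ is a weighted trace, and $\zeta_n=e_n+\lVert\hat\Sigma-\Sigma\rVert$ otherwise.

\begin{proposition}\label{prop:upper}
For each process in $\cP$ there are $\eta,C>0$ such that, on the event $\{\zeta_n\le\eta\}$ and for all $\ell$,
\begin{equation}\label{eq:good}
\hat R_\ell\ge R_\ell/2,\qquad\lVert\hat\beta_\ell\rVert\le C,\qquad\Delta_n\le C\zeta_n .
\end{equation}
These constants can be chosen uniformly over $\cP(\rho,B)$. If $\lambda_n\to0$, then $\VMRIC_\Phi$ satisfies $\Pr(\hat\ell_n\in M_1)\to1$. If also $\lambda_n>0$ for large $n$ and $\zeta_n=o_p(\lambda_n)$, then $\Pr(\hat\ell_n\in M_2)\to1$.
\end{proposition}

\begin{proof}
We have $\MI(\ell)=\Sigma-R_\ell\beta_\ell\beta_\ell^\top$ and $\hMI(\ell)=\hat\Sigma-\hat R_\ell\hat\beta_\ell\hat\beta_\ell^\top$. Hence
\begin{equation}\label{eq:identity}
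\hMI(\ell)-\MI(\ell)=(\hat\Sigma-\Sigma)-\big\{(\hat R_\ell-R_\ell)\beta_\ell\beta_\ell^\top+\beta_\ell\bar\xi_\ell^\top+\bar\xi_\ell\beta_\ell^\top+\hat R_\ell^{-1}\bar\xi_\ell\bar\xi_\ell^\top\big\}.
\end{equation}
For small $\eta$ the first two bounds in \eqref{eq:good} hold, and the term in braces has norm at most $Ce_n$. For a weighted trace, $\hat\Sigma-\Sigma$ contributes the same amount to every model and cancels from $\Delta_n$. For other summaries we apply \eqref{eq:lip}. This proves \eqref{eq:good}. Uniformity holds because \eqref{eq:B1} bounds $R_\ell^{-1}$, $\beta_\ell$, $\MI(\ell)$ and $\MI(\ell)^{-1}$.

By the ergodic theorem, $\zeta_n\to0$ and $\hat\beta_\ell\to\beta_\ell$ almost surely. The estimator of $\Gamma_s(\ell)$ is a quadratic polynomial in $\hat\beta_\ell$ whose coefficients are averages of integrable stationary variables. So $\hVI(\ell)\to\VI(\ell)$ almost surely as well.

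Fix $\ell^*\in M_2$, and let $T_n(\ell)$ be the value of \eqref{eq:crit} at $\ell$ minus its value at $\ell^*$. For $\ell\notin M_1$,
\[
T_n(\ell)\xrightarrow{p}\Phi(\MI(\ell))-\Phi(\MI(\ell^*))>0 .
\]
For $\ell\in M_1\setminus M_2$, the condition $\zeta_n=o_p(\lambda_n)$ gives
\[
T_n(\ell)/\lambda_n\xrightarrow{p}\norm{\VI(\ell)}-\norm{\VI(\ell^*)}>0 .
\]
The last two assertions follow.
\end{proof}

\begin{proposition}\label{prop:geom}
Suppose that the summary $\Phi$ is not a weighted trace. Then there are $b_1,b_2\in\mathbb R^w$ and symmetric matrices $A,H$, with $A+\theta H\in\cS$ for $|\theta|\le1$, such that
\[
D(\theta)=\Phi(A+\theta H+b_2b_2^\top)-\Phi(A+\theta H+b_1b_1^\top)
\]
satisfies $D(0)=0$ and $D(\theta)>0$ for $0<\theta\le1$. If $\Phi$ is regular, they can be chosen so that, in addition, $D(\theta)\ge c\theta$ on $[0,1]$ for some $c>0$.
\end{proposition}

\begin{proof}
For vectors $u,v$ and a number $\tau>0$, write
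\[
f(M,s)=\Phi(M+\tau s\,vv^\top)-\Phi(M+\tau uu^\top),\qquad M\in\cS,\ s\ge0 .
\]

\emph{Step 1: a reversal of the ranking.} By \eqref{eq:lip} and Rademacher's theorem, $\Phi$ is differentiable at almost every $M\in\cS$. Denote its gradient by $G(M)$. Monotonicity gives $G(M)\succeq0$, and homogeneity gives Euler's identity $\tr\{G(M)M\}=\Phi(M)>0$.

Let $U\subseteq\cS$ be an open convex set on which $\Phi$ is not linear, and let $V\subseteq\mathbb R^w$ be open and nonempty. Suppose that all gradients at points of $U$ were multiples of one of them, say $W$. Euler's identity would give $\nabla\log\Phi(M)=W/\tr(WM)$ almost everywhere on $U$. The locally Lipschitz function $\log\Phi(M)-\log\tr(WM)$ would then be constant on $U$, a contradiction. So there are $A_0,A_1\in U$ whose gradients exist and are not proportional.

The quadratic forms $g_i(z)=z^\top G(A_i)z$ are positive outside proper subspaces, and their ratio is not constant on any open set. Hence there are $u,v\in V$ and $s_0$ with
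\[
0<g_1(u)/g_1(v)<s_0<g_0(u)/g_0(v)<\infty .
\]
Since $f(A_i,s_0)=\tau\{s_0g_i(v)-g_i(u)\}+o(\tau)$, we obtain, for all small $\tau$,
\begin{equation}\label{eq:reverse}
f(A_0,s_0)<0<f(A_1,s_0).
\end{equation}

Take $U=\cS$ and $V=\mathbb R^w$. Let $A$ be the last zero of $f(\cdot,s_0)$ on the segment from $A_0$ to $A_1$, and let $H$ be a small positive multiple of $A_1-A_0$. With $b_1=\tau^{1/2}u$ and $b_2=(\tau s_0)^{1/2}v$, the first assertion follows.

\emph{Step 2: a sufficient condition for linear growth.} Suppose that for some $u,v,\tau$, some open convex $U\subseteq\cS$, some compact interval $J\subset[0,\infty)$ and some $c_1>0$, the following holds:
\begin{itemize}
\item[($*$)] $f(M,s')-f(M,s)\ge c_1(s'-s)$ for $M\in U$ and $s<s'$ in $J$; each $f(M,\cdot)$, $M\in U$, has a zero $s(M)\in J$; and $s(\cdot)$ is not constant on $U$.
\end{itemize}
Then $c_1|s(M)-s(M')|\le|f(M,s(M'))-f(M',s(M'))|$, so $s(\cdot)$ is locally Lipschitz. Its restriction to some segment in $U$ is thus absolutely continuous and nonconstant, and has a nonzero derivative at an interior point $A$. Choose $H$ parallel to the segment, small and suitably oriented. Then $A\pm H\in U$ and $s(A+\theta H)\le s(A)-c_2\theta$ on $[0,1]$, with $c_2>0$. Put $b_1=\tau^{1/2}u$ and $b_2=\{\tau s(A)\}^{1/2}v$. Then $D(0)=0$ and
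\[
D(\theta)=f(A+\theta H,s(A))-f(A+\theta H,s(A+\theta H))\ge c_1c_2\theta .
\]
It remains to establish ($*$) for regular $\Phi$.

\emph{Step 3: continuously differentiable summaries.} The gradient is not constant on the connected set $\cS$. So there is $M_0\in\cS$ such that $G$ is not constant on any neighbourhood of $M_0$. By continuity, there are a ball $U'\subset\cS$ centred at $M_0$ and a nonempty open set $V$ such that
\[
1/2\le z^\top G(M)z\le2\qquad\text{for } M\in U',\ z\in V .
\]
Apply Step~1 to $V$ and to the concentric ball $U$ of half the radius. It gives $s_0<4$. Put $J=[0,4]$. For small $\tau$ and all $M\in U$, we have $\partial_sf(M,s)\ge\tau/2$ on $J$ and $-2\tau\le f(M,0)\le0$. So $f(M,\cdot)$ has a zero in $J$. By \eqref{eq:reverse}, $s(A_1)<s_0<s(A_0)$, and ($*$) holds.

\emph{Step 4: convex summaries.} Now $\Phi$ is subadditive. Call $z$ normalized if $\Phi(zz^\top)=1$. Take normalized $u,v$, and put $\tau=1$, $J=[1/2,2]$ and $U=\{M\in\cS:\Phi(M)<1/4\}$. For $M\in U$, the convex function $\psi(s)=\Phi(M+svv^\top)$ satisfies $s\le\psi(s)\le s+\Phi(M)$. Its slope on $J$ is therefore at least $2\{\psi(1/2)-\psi(0)\}\ge1/2$. Also $1\le\Phi(M+uu^\top)\le1+\Phi(M)$. So the zero $s(M)\in J$ exists, and $|s(M)-1|\le\Phi(M)$.

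Suppose that ($*$) fails for every normalized pair $u,v$. Then each $s(\cdot)$ is constant, and letting $M\to0$ shows that the constant is $1$. By continuity and homogeneity,
\begin{equation}\label{eq:swap}
\Phi(M+t\,uu^\top)=\Phi(M+t\,vv^\top)
\end{equation}
for all normalized $u,v$, all $t\ge1$ and all $M\succeq0$ with $\Phi(M)<1/4$.

Let $M=\sum_{i=1}^k\gamma_iu_iu_i^\top$ with normalized $u_i$, $\gamma_i>0$ and $\gamma=\sum_i\gamma_i<1/4$. Every partial sum has summary below $1/4$, so repeated use of \eqref{eq:swap} gives
\begin{align*}
\Phi(M+u_1u_1^\top)&=\Phi\Big((1+\gamma_1)u_1u_1^\top+\sum_{i\ge2}\gamma_iu_iu_i^\top\Big)\\
&=\Phi\Big((1+\gamma_1+\gamma_2)u_2u_2^\top+\sum_{i\ge3}\gamma_iu_iu_i^\top\Big)=\dots=1+\gamma .
\end{align*}
Subadditivity yields both $1+\gamma\le1+\Phi(M)$ and $\Phi(M)\le\gamma$. Thus $\Phi(M)=\gamma$, and homogeneity removes the restriction $\gamma<1/4$. Adding a term $zz^\top$ with $\Phi(zz^\top)=0$ does not change $\Phi$, by monotonicity and subadditivity. Hence $\Phi(\sum_iz_iz_i^\top)=\sum_i\Phi(z_iz_i^\top)$ for any finite family of vectors. So $\Phi$ is additive on the positive semidefinite cone and extends to a linear functional that is nonnegative on it. It is then a weighted trace, a contradiction.
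\end{proof}

\begin{proposition}\label{prop:dgp}
DGP \eqref{eq:dgp} is $\beta$-mixing, has finite moments of all orders and belongs to $\cP$. It satisfies \eqref{eq:B1} and \eqref{eq:B2} for large $B$, and
\begin{equation}\label{eq:sigmahat}
\E\lVert\hat\Sigma-\Sigma\rVert\le CN^{-1/2}+\norm{H}\,\E\Big|\frac1N\sum_{t=1}^N\theta_t-\mu\Big| .
\end{equation}
The constants do not depend on the law of $\{\theta_t\}$, and are uniform for $b_1,b_2$ in bounded sets.
\end{proposition}

\begin{proof}
The process $(x_t,z_t,\theta_t)$ is $\beta$-mixing, and $(x_t,y_t)$ is a function of its values at times $t-h$ and $t$. So $(x_t,y_t)$ is $\beta$-mixing and hence ergodic. All moments are finite because $\theta_t$ is bounded and $\sigma^2$ is a polynomial. With \eqref{eq:indices}, this gives (C3) and \eqref{eq:B1}. Since $N\hat R_\ell\sim\chi^2_N$, conditions (C1) and (C5) hold.

Given the whole path $\{\theta_t\}$, the vectors $\xi_{t,\ell}$, $t\in\mathbb Z$, are independent and centred, and their moments of each order are uniformly bounded. This gives (C2) and, by Rosenthal's inequality, (C4) and \eqref{eq:B2}. For (C6), let $\mathcal F_t$ be generated by the whole path $\{\theta_s\}$ and by $(x_s,z_s)$, $s\le t$. Both quantities in (C6) then vanish for $k\ge1$.

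Finally, given $\{\theta_t\}$, the matrices $y_ty_t^\top$ are independent, with means $\Sigma+(\theta_t-\mu)H$ and bounded variances. This proves \eqref{eq:sigmahat}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:dich}}

If $\Phi$ is a weighted trace, then $\zeta_n=e_n=O_p(n^{-1/2})$ by (C1) and (C4). Proposition~\ref{prop:upper} thus shows that (c) implies (b). Clearly (b) implies (a). That (a) implies (c) will follow from \eqref{eq:fail}.

Suppose that $\Phi$ is not a weighted trace, and fix a criterion. Use DGP \eqref{eq:dgp} with $A,H,b_1,b_2$ from Proposition~\ref{prop:geom}. By \eqref{eq:indices} and \eqref{eq:nu},
\begin{equation}\label{eq:targets}
M_2=\{1\}\ \text{ if }\mu=0,\qquad M_1=M_2=\{2,\dots,K\}\ \text{ if }\mu>0 .
\end{equation}
Let $p$ be the infimum of $\limsup_n\Pr(\hat\ell_n\ne1)$ over all these DGPs with $\mu>0$. We shall construct one, $P_0$, with $\mu=0$ and
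\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}P_0(\hat\ell_n\ne1)\ge p .
\end{equation}
This suffices. If $p<1/2$, some DGP with $\mu>0$ satisfies \eqref{eq:fail}. If $p\ge1/2$, then $P_0$ does. If $\Pr(\hat\ell_n\in M_1)\to1$ throughout $\cP$, then $p=1$, which gives the last assertion.

The volatility process of $P_0$ will be
\begin{equation}\label{eq:theta}
\theta_t=\sum_{j\ge1}a_j(\pi_j-I_{j,t}),
\end{equation}
with $a_j=2^{-j}$. Here the $\{I_{j,t}\}$ are the two-state chains of Lemma~\ref{lem:chain}, with parameters $\pi_j,q_j$ chosen recursively. Start from $\pi_1=1/2$ and $n_0=2h$. Given $\pi_1,\dots,\pi_j$ and $q_1,\dots,q_{j-1}$, let $Q_j$ be the DGP driven by
\[
\theta_t^{(j)}=\sum_{i<j}a_i(\pi_i-I_{i,t})+a_j\pi_j .
\]
This process is $\beta$-mixing and has mean $a_j\pi_j>0$. So there is $n_j>n_{j-1}$ with $Q_j(\hat\ell_{n_j}\ne1)\ge p-1/j$. Put $q_j=1/n_j$ and $\pi_{j+1}=\pi_j/(2n_j)$. Then $\sum_j\pi_j\le1$, and by Lemma~\ref{lem:chain} the process \eqref{eq:theta} is $\beta$-mixing. It takes values in $[-1,1]$ and has mean zero.

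We compare $P_0$ and $Q_j$ at sample size $n_j$, using the same chains and predictors for both. By Lemma~\ref{lem:chain}(ii), the event $\{I_{j,1}=\dots=I_{j,n_j}=0\}$ has probability at least $1-2\pi_j$. On this event, for $1\le t\le n_j$,
\[
\theta_t-\theta_t^{(j)}=\sum_{i>j}a_i(\pi_i-I_{i,t}),
\]
and the right-hand side has mean absolute value at most $2\pi_{j+1}$.

Given the chains and the predictors, the $y_t$ are independent and Gaussian, with the same means under both DGPs. By Pinsker's inequality, the total variation distance between the centred normal laws with covariances $\sigma^2(A+\theta H)$ and $\sigma^2(A+\theta'H)$ is at most $L|\theta-\theta'|$. Here $\theta,\theta'\in[-1,1]$, and $L$ depends only on $A$ and $H$. The total variation distance between the two laws of the sample is therefore at most
\[
2\pi_j+2Ln_j\pi_{j+1}=(2+L)\pi_j .
\]
Hence $P_0(\hat\ell_{n_j}\ne1)\ge p-1/j-(2+L)\pi_j$, and \eqref{eq:goal} follows. \qed

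\subsection{Proof of Theorem~\ref{thm:rate}}

For part (i), fix a criterion that is efficient on $\cP(\rho,B)$. The processes constructed below do not depend on the criterion, and $B_0$ is chosen so that they all belong to $\cP(\rho,B_0)$.

\subsubsection*{Part (i) when $\Phi$ is not a weighted trace and $\rho<1/2$}

Take $A,H,b_1,b_2$ from Proposition~\ref{prop:geom}, with $D(\theta)\ge c\theta$. Let $P_0$ be DGP \eqref{eq:dgp} driven by \eqref{eq:theta}, now with
\[
\pi_j=2^{-j\rho/2},\qquad q_j=2^{-j}/\pi_j,\qquad a_j=c_0\pi_j,\qquad c_0=2^{\rho/2}-1 .
\]
Then $\sum_ja_j=1$, $\sum_j\pi_j<\infty$ and $0<q_j<1$. Let $Q_j$ be the DGP obtained by replacing the $j$th chain by the constant $0$ and keeping all the others. Under $P_0$ we have $\mu=0$, and under $Q_j$ we have $\mu=a_j\pi_j=c_02^{-j\rho}$.

For each of these DGPs, Lemma~\ref{lem:chain}(iii) gives
\[
\E\Big|\frac1N\sum_{t=1}^N\theta_t-\mu\Big|\le2c_0\sum_{i\ge1}2^{-i\rho}\min\{1,(2^i/N)^{1/2}\}\le CN^{-\rho}.
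\]
The last step splits the sum at $2^i=N$ and uses $0<\rho<1/2$. By Proposition~\ref{prop:dgp}, $P_0$ and all the $Q_j$ belong to $\cP(\rho,B_0)$ for a single $B_0$. In particular, efficiency and \eqref{eq:targets} give $P_0(\hat\ell_n\ne1)\to0$.

Fix an integer $m\ge1$, and for large $n$ let $j=\lfloor\log_2n\rfloor-m$. Then $2^m\le n2^{-j}<2^{m+1}$. The law of the sample under $Q_j$ equals its law under $P_0$ conditional on $\Omega=\{I_{j,1}=\dots=I_{j,n}=0\}$. By Lemma~\ref{lem:chain}(ii) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$,
\[
P_0(\Omega)=(1-\pi_j)(1-2^{-j})^{n-1}\ge(1-\pi_1)\exp(-2^{m+2}).
\]
This bound does not depend on $n$. Therefore
\[
Q_j(\hat\ell_n\ne1)\le P_0(\hat\ell_n\ne1)/P_0(\Omega)\to0 .
\]
Under $Q_j$, selecting Model~1 costs $D(c_02^{-j\rho})\ge cc_02^{m\rho}n^{-\rho}$. Hence $\liminf_nn^{\rho}\Reg_n\ge cc_02^{m\rho}$. Since $m$ is arbitrary, $n^\rho\Reg_n\to\infty$.

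\subsubsection*{Part (i) in the remaining cases}

Here $r_n=n^{-1/2}$. We can pass from $I$ to $2I$ by raising one diagonal entry at a time, and $\Phi(2I)>\Phi(I)$. So there are $A\in\cS$ and a coordinate vector $u$ for which $s\mapsto\Phi(A+suu^\top)$ is not constant on $[0,1]$. This function is nondecreasing and Lipschitz, so it has a positive derivative at some $s_*\in(0,1)$. Put $b=s_*^{1/2}u$.

For $0\le\delta\le1$, let $P_\delta$ be DGP \eqref{eq:dgp} with $H=0$, $\theta_t\equiv0$, $b_1=b$ and $b_2=(1+\delta)b$. We use a common $\nu$, for which \eqref{eq:nu} holds at $\delta=0$. By Proposition~\ref{prop:dgp}, all the $P_\delta$ belong to $\cP(1/2,B_0)\subseteq\cP(\rho,B_0)$ for a single $B_0$. At $\delta=0$ we have $M_2=\{1\}$. For small $\delta>0$ we have $\Phi(\MI(1))-\Phi(\MI(2))\ge c\delta$.

Enlarge the sample by $x_{1-h},\dots,x_0$, and let $\Lambda$ be its likelihood ratio for $P_\delta$ against $P_0$. Given the predictors, the two laws differ by a Gaussian mean shift. Since $x^2/\sigma^2(x)$ is bounded,
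\[
\E_{P_0}[\Lambda^2]=\E\exp\Big\{\delta^2\,b^\top A^{-1}b\sum_{t=1}^n\frac{x_{t-h,2}^2}{\sigma^2(x_{t-h,2})}\Big\}\le\exp(Cn\delta^2).
\]
Take $\delta=mn^{-1/2}$ with $m$ fixed. By the Cauchy--Schwarz inequality and efficiency at $P_0$,
\[
P_\delta(\hat\ell_n\ne1)\le\exp(Cm^2/2)\,P_0(\hat\ell_n\ne1)^{1/2}\to0 .
\]
Thus $\liminf_nn^{1/2}\Reg_n\ge cm$ for every $m$, which completes the proof of (i).

\subsubsection*{Parts (ii) and (iii)}

By \eqref{eq:B2} and \eqref{eq:B3}, $\E[\zeta_n]\le Cr_n$ uniformly over $\cP(\rho,B)$. If $\lambda_n/r_n\to\infty$, Proposition~\ref{prop:upper} therefore gives efficiency.

Next let $\lambda_n\ge0$ be arbitrary, and take $\ell^*\in M_2$. Since $\hat\ell_n$ minimizes \eqref{eq:crit},
\begin{equation}\label{eq:basic}
\Phi(\MI(\hat\ell_n))-\Phi(\MI(\ell^*))\le\Delta_n+\lambda_n\lVert\hVI(\ell^*)\rVert .
\end{equation}
On $\{\zeta_n\le\eta\}$, the bounds \eqref{eq:good} give $\Delta_n\le C\zeta_n$, $\hat R_\ell^{-1}\le2B$ and $\norm{\hat\eps_{t,\ell}}\le\norm{y_{t+h}}+C|x_{t,\ell}|$. By H\"older's inequality and \eqref{eq:B1},
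\[
\E\big[\lVert\hVI(\ell^*)\rVert\,\mathbf 1\{\zeta_n\le\eta\}\big]\le C .
\]
The event $\{\zeta_n>\eta\}$ has probability at most $Cr_n$ by Markov's inequality, and the left-hand side of \eqref{eq:basic} never exceeds $\Phi(\Sigma)\le C$. Altogether, $\Reg_n\le C(r_n+\lambda_n)$. If $\VMRIC_\Phi$ is efficient, this bound and part (i) force $\lambda_n/r_n\to\infty$. This proves (ii).

In (iii), necessity follows from (i). For sufficiency, apply (ii) with $\alpha_n=n\min(s_n,r_n^{1/2})$. \qed

\appendix
\section{Technical Lemma}\label{app}

\begin{lemma}\label{lem:chain}
Let $\pi_j\in(0,1)$ and $q_j\in(0,1]$, with $\sum_j\pi_j<\infty$. Let $\{I_{j,t}\}_{t\in\mathbb Z}$, $j\ge1$, be finitely or countably many independent stationary chains on $\{0,1\}$. At each step, chain $j$ is redrawn from the Bernoulli$(\pi_j)$ law with probability $q_j$, and is otherwise unchanged. Then:
\begin{itemize}
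\item[(i)] the vector process $\mathbf I_t=(I_{j,t})_{j}$ is $\beta$-mixing, and so is any measurable function of $\mathbf I_t$;
\item[(ii)] $\Pr(I_{j,1}=\dots=I_{j,n}=0)=(1-\pi_j)(1-q_j\pi_j)^{n-1}$;
\item[(iii)] $\E\big|N^{-1}\sum_{t=1}^NI_{j,t}-\pi_j\big|\le\min\big[2\pi_j,\{2\pi_j/(Nq_j)\}^{1/2}\big]$.
\end{itemize}
\end{lemma}

\begin{proof}
For a stationary Markov chain, the $\beta$-mixing coefficient at lag $d$ is the expected total variation distance between the law of $\mathbf I_d$ given $\mathbf I_0$ and the stationary law \citep{DAV}. Both are product measures here. Given $I_{j,0}$, the law of $I_{j,d}$ is a mixture of the point mass at $I_{j,0}$, with weight $(1-q_j)^d$, and the Bernoulli$(\pi_j)$ law. The coefficient is thus at most $\sum_j2\pi_j(1-\pi_j)(1-q_j)^d$, which tends to zero by dominated convergence. This proves (i).

Part (ii) holds because chain $j$ leaves state $0$ with probability $q_j\pi_j$ at each step. In (iii), the first bound follows from $\E|I_{j,t}-\pi_j|\le2\pi_j$. For the second, the autocovariance at lag $d$ is $\pi_j(1-\pi_j)(1-q_j)^{|d|}$, so the sample mean has variance at most $2\pi_j/(Nq_j)$.
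\end{proof}

\end{document}
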